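\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\title{When two rounds solve King Solomon's dilemma\\ without subsidies or bribes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\claim}{\mathrm{claim}}
\newcommand{\yield}{\mathrm{yield}}
\newcommand{\offer}{\mathrm{offer}}
\newcommand{\MW}{\mathcal{W}}
\newcommand{\MS}{\mathcal{S}}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\maketitle

\begin{abstract}
A planner must award $k$ identical objects, free of charge, to the $k$ of $n$ agents who value them most.
Mihara's mechanism does so in three rounds of elimination of dominated strategies, with no subsidy and no
profitable bribe between two agents. I ask whether the third round can be saved.
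Mechanisms are bounded, valuations range over $(0,V]$, the top $k$ exceed the rest by more than $\delta$,
where $0<\delta<V/4$, and each agent knows only her valuation and whether it is among the top~$k$.
With two rounds of weak dominance, subsidies can always be avoided, but bribes can be prevented if and only if $n=k+1$.
If the second round uses strict dominance, subsidies can be avoided if and only if $k\ge 2$, and bribes can never be prevented.
With two agents and a strict second round, the least possible subsidy is exactly $V-3\delta$.

\emph{Journal of Economic Literature} Classifications: C72, D44, D71, D82.
\end{abstract}

\section{Introduction}

In King Solomon's problem, a planner holds $k$ identical objects and faces $n>k$ agents.
She wishes the $k$ agents with the highest valuations, the \emph{high} agents, to receive the objects,
and she wishes no money to change hands.
Each agent knows her own valuation and whether she is high or \emph{low}.
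The planner knows only that valuations lie in $(0,V]$ and that high valuations exceed low ones by more than $\delta>0$.

\citet{mihara12} solves the problem by an auction with an entry fee, and compares it with the mechanism of \citet{olszewski03}.
Olszewski's needs two rounds of elimination of weakly dominated strategies.
However, it commits the planner to a subsidy off the equilibrium path, and the agents can collect that subsidy if one bribes the other.
Mihara's has neither defect, and all its rounds after the first use strict dominance. But it needs three rounds.
Is the extra round a peculiarity of his design, or must a planner pay it to be rid of subsidies and bribes?

I answer this question for all $n$ and $k$, assuming $V>4\delta$ (Theorem~\ref{main}).
The answer, in Table~\ref{summary}, covers all mechanisms, deterministic or not, that are \emph{bounded}:
a strategy removed in a round is dominated by one that survives the round.

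\begin{table}[ht]
\begin{center}
\begin{tabular}{lccc}
Rounds & weak, weak & weak, strict & weak, strict, strict \\ \hline
No subsidy & always & iff $k\ge 2$ & always \\
No pairwise bribes & iff $n=k+1$ & never & always
\end{tabular}
\end{center}
\caption{When a bounded solution with the given property exists, for $V>4\delta$. The last column is due to \citet{mihara12}.}
\label{summary}
\end{table}

Thus a planner who fears bribes cannot improve on Mihara's three rounds if there are at least two low agents,
or if she wants strict dominance after the first round.
In these cases every two-round solution lets some pair gain nearly $V-4\delta$ or more (Proposition~\ref{bribes}).
This is so even if the planner never pays a subsidy.

With only one low agent, as in Solomon's own case, the trade-off disappears.
A deterministic mechanism solves the problem in two rounds of weak dominance, pays no subsidy,
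and is stable against coalitions of every size (Propositions \ref{weak} and~\ref{stable}).
It does not even require the gap~$\delta$.

The idea behind the negative results is the following.
After one round, a low agent cannot rule out that one of the high agents behaves as if she were low.
In that event an object is unclaimed, and a false claim would obtain it for free.
To stop the low agent from claiming, a two-round mechanism has to compensate her in this event with the full value of the object.
Two agents can then stage the event and both collect.
A three-round mechanism owes no compensation, since the event has been eliminated by the time the low agent decides.

\bigskip

\citet{glazer-m89} and \citet{moore92} study the problem under complete information.
Solutions by iterated weak dominance under incomplete information are given by \citet{yang90}, \citet{perry-r99},
and \citet{olszewski03}, whose mechanism \citet{bag-s05} extend to several objects.
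\citet{qin-y09}, like Mihara, use one weak and two strict rounds.
\citet{guha14} and \citet{gans-h22} change the preferences, so that an agent may care who else gets the object.
To my knowledge, this literature contains neither a subsidy-free two-round solution in the present setting
nor a lower bound on subsidies or bribes that applies to all two-round solutions.

Under complete information, two rounds of weak dominance are very powerful in economic environments
\citep{jackson-ps94,sjostrom94}; see \citet{borgers-l19} for related notions of strategic simplicity.
Following one weak round by strict ones is the procedure of \citet{dekel-f90}.
\citet{schummer00} studies pairwise bribes in direct mechanisms.
Boundedness is due to \citet{jackson92}, and so is the device, used in my lower bounds, of replacing
another type's strategy by an undominated one that is at least as good.
Both of my mechanisms borrow Olszewski's idea of paying the loser of an auction the bid that beat her.
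The first also elicits valuations by posted prices, as in \citet{becker-dm64}, and the second uses Mihara's entry fee.

\section{Framework}\label{framework}

Let $N=\{1,\dots,n\}$, $0<k<n$, and $0<\delta<V$.
Let $Q$ be the set of all profiles $v\in(0,V]^n$ whose $k$th highest component exceeds the $(k+1)$st by more than~$\delta$.
At $v\in Q$, the $k$ agents with the highest valuations are \emph{high} and the others are \emph{low}.
An agent with valuation $w$ has \emph{type} $(w,H)$ or $(w,L)$ accordingly.
The type $(w,H)$ occurs for $\delta<w\le V$, and the type $(w,L)$ for $0<w<V-\delta$.
The desired outcome $f(v)$ gives an object to each high agent and involves no payments.

A \emph{mechanism} consists of nonempty message sets $S_i$ and a function assigning an outcome
$(x_i(s),y_i(s))_{i\in N}$ to each profile $s$ of messages.
Here $x_i\in[0,1]$ is the probability that $i$ gets an object, with $\sum_i x_i\le k$,
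and $y_i\in\R$ is the expected payment she receives.
A mechanism with several stages is represented by its strategic form.
At valuation $w$, agent $i$'s payoff is
\[
\pi_i(s;w)=w\,x_i(s)+y_i(s),
\]
which is nondecreasing in~$w$.

Against a set of profiles $s_{-i}$, one message \emph{weakly dominates} another if it is never worse and sometimes better.
It \emph{strictly dominates} the other if it is always better.
The elimination proceeds as in \citet{mihara12}, but stops after two rounds.

In the \emph{first round}, every message that is weakly dominated against $S_{-i}$ is removed.
What remains depends only on the agent's valuation $w$ and is denoted by $A_i(w)$.

Call $s_{-i}$ \emph{possible} for a type of agent $i$ if there is $v\in Q$ at which $i$ has that type and
$s_j\in A_j(v_j)$ for all $j\ne i$.
In the \emph{second round}, each type removes from $A_i(w)$ every message that is dominated,
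against the profiles possible for that type, by a member of $A_i(w)$.
The \emph{weak procedure} uses weak dominance in this round, and the \emph{strict procedure} uses strict dominance.
Let $S_i^H(w)$ and $S_i^L(w)$ be the sets of survivors for the types $(w,H)$ and $(w,L)$.
An \emph{equilibrium} at $v$ is a profile of messages that survive for the agents' types at~$v$.

A mechanism is a \emph{weak} (respectively, \emph{strict}) \emph{two-round solution} if the following hold
under the weak (respectively, strict) procedure:
\begin{description}
\item[(E)] For each $v\in Q$, every equilibrium at $v$ has the outcome $f(v)$.
\item[(B1)] Every message outside $A_i(w)$ is weakly dominated at $w$, against $S_{-i}$, by a member of $A_i(w)$.
\item[(B2)] Every message that a type removes in the second round is dominated, in the sense of that round, by a survivor for that type.
\end{description}
A \emph{two-round solution} is a mechanism of either kind.
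Conditions (B1) and (B2) express boundedness. They hold in every finite mechanism, and they imply that every type has a survivor.
They exclude mechanisms that dispose of a message only through an endless chain of ever better messages.

The \emph{subsidy} of a mechanism is $\sup_s\sum_i y_i(s)$.
It is nonnegative for a solution, and the solution is \emph{subsidy-free} if it is zero.
Given an equilibrium $s$ at $v$, a coalition $C\subseteq N$ that deviates to $s'_C$ \emph{gains}
\[
\sum_{i\in C}\pi_i(s'_C,s_{-C};v_i)-\sum_{i\in C}\pi_i(s;v_i).
\]
A pair can make both members better off by means of a bribe exactly when its gain is positive.
I call a solution \emph{pairwise stable} if no pair has a positive gain at any equilibrium at any $v\in Q$.
This is Mihara's stability against pairwise deviations with transferable utility.

\begin{theorem}\label{main}
Suppose that $V>4\delta$.
\begin{enumerate}
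\item[\textup{(i)}] A subsidy-free weak two-round solution exists for all $n$ and $k$.
\item[\textup{(ii)}] A subsidy-free strict two-round solution exists if and only if $k\ge2$.
\item[\textup{(iii)}] A pairwise stable weak two-round solution exists if and only if $n=k+1$.
\item[\textup{(iv)}] No strict two-round solution is pairwise stable.
\end{enumerate}
\end{theorem}

The existence claims follow from Propositions \ref{weak}, \ref{stable}, and~\ref{strict}.
The nonexistence claims follow from Propositions \ref{bribes} and~\ref{subsidy}.

\section{The Solutions}

Both mechanisms in this section are deterministic, and every message contains a bid.
Agents are \emph{ranked} by their bids, with ties broken in favor of lower indices.
The first $k$ agents in the ranking are the \emph{leaders}.

I begin with the mechanism~$\MW$. Agent $i$ sends one of the following messages,
where the bid $b$ and the prices $p$ and $q$ are positive real numbers:
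\begin{itemize}
\item $\yield(b)$, which has \emph{level} $0$;
\item $\claim(b,q)$ with $q\ne b$, which has level $0$;
\item $\offer(\ell,b,j,p)$ with $j\ne i$, which has level $\ell\in\{1,2\}$ and \emph{names} agent $j$ and price~$p$.
\end{itemize}
An agent gets nothing and pays nothing unless one of the following rules says otherwise.

\emph{Rule}~1 applies if all messages have level $0$ and the number of claims is $k-1$ or~$k$.
The highest-ranked agent who yields is the \emph{payer}.
An agent is \emph{pivotal} if exactly $k-1$ of the other agents claim.
Each pivotal agent ranked above the payer gets an object for free.
Each pivotal agent ranked below the payer receives from the payer an amount equal to the payer's bid.

\emph{Rule}~2 applies if the highest level $\ell$ used is positive, exactly one agent uses it,
and the agent $j$ whom she names uses level $\ell-1$.
Let $p$ be the price she names.
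Agent $j$ buys an object from the planner at price $p$ if her bid exceeds $p$, and does not buy otherwise.
There is one exception: this decision is \emph{reversed} if $j$'s message is $\claim(b,q)$ with $q=p$ and $j$ is not a leader.

Under Rule~1 only claimants get objects, so the outcome is feasible.
Payments sum to zero under Rule~1, and the planner can only collect money under Rule~2.

The exception in Rule~2 is the key to the mechanism.
A claimant must accept the risk of a wrong decision at one price $q$ of her choice.
That is enough to make a low agent prefer yielding with her true bid.
But a false bid causes wrong decisions on a whole interval of prices, and $q$ can be placed inside the interval.
So yielding with a false bid is dominated by \emph{claiming} with the true one.

\begin{prop}\label{weak}
For all $n$ and $k$, the mechanism $\MW$ is a subsidy-free weak two-round solution.
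This remains true if $Q$ is replaced by any set of profiles of positive valuations
in which the $k$th highest valuation exceeds the $(k+1)$st.
\end{prop}

\begin{proof}
Fix an agent $i$ with valuation $w$.
Her payoff can differ from zero only against the following three kinds of profiles~$s_{-i}$:
\begin{description}
\item[(I)] All messages have level $0$.
\item[(II$_p$)] One message has level $1$ and names $i$ and $p$; the rest have level $0$.
\item[(III$_p$)] Exactly one message has level $2$, and it names $i$ and $p$.
\end{description}
Against (I) and (II$_p$), only her level-$0$ messages can give a nonzero payoff.
Against (III$_p$), only her level-$1$ messages can.

Consider (I). Suppose that exactly $k-1$ others claim, and let $\beta$ be the bid of the highest-ranked other agent who yields.
If $i$ uses level~$0$ and is ranked below that agent, she receives $\beta$.
If she is ranked above, a claim gives her $w$, while a yield makes her the payer, and a leader, with a negative payoff.
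So her best payoff is $\max\{w,\beta\}$.
Suppose instead that the number of other claims is not $k-1$.
Then $i$ is not pivotal, and her best payoff is $0$.
She gets less only if she yields, exactly $k$ others claim, and she is ranked above all the other yielders and above some claimant.
In that case she is a leader. We conclude:
\begin{quote}
$(*)$ Against (I), every $\claim(w,q)$ is a best response, and $\yield(w)$ is a best response whenever it does not make $i$ a leader.
\end{quote}
Against (II$_p$) or (III$_p$), her best payoff is $\max\{w-p,0\}$. Say that a message \emph{errs} if it gives less.
Two level-$0$ messages that err against the same profile (II$_p$) give the same payoff, as there are only two decisions.

\emph{The first round leaves exactly the messages $\yield(w)$, $\claim(w,q)$, and $\offer(1,w,j,p)$.}
Call these messages \emph{truthful}.
We first show that every other message is weakly dominated by a truthful one.

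A level-$2$ message always gives $0$, so it errs against (III$_p$) for $p<w$.
A level-$1$ message with bid $b\ne w$ errs against (III$_p$) for $p$ strictly between $b$ and~$w$.
A truthful offer never errs against (III$_p$), and all offers give $0$ elsewhere. So a truthful offer dominates both.

Now let $m$ be a level-$0$ message with bid $b\neq w$.
Choose distinct prices $q'$ and $q''$ strictly between $b$ and $w$, both different from $q$ if $m=\claim(b,q)$.
Then $m$ errs against every profile (II$_{q'}$) and every profile (II$_{q''}$).
The message $\claim(w,q')$ is a best response against (I) and against (II$_p$) for all $p\ne q'$.
It is no worse than $m$ against (II$_{q'}$), and it is better against (II$_{q''}$).
Elsewhere both give $0$. So it dominates~$m$.

By transitivity, it remains to check that no truthful message dominates another.
\begin{itemize}
\item All truthful offers give $i$ the same payoffs.
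They are better than any level-$0$ message against (III$_p$) for $p<w$.
They are worse than $\yield(w)$ and $\claim(w,q)$ against (II$_p$) for $p<w$, $p\ne q$.
\item Against a profile (II$_q$) in which all bids exceed $w$, the message $\claim(w,q)$ errs, since $q\ne w$ and $i$ is not a leader.
Neither $\yield(w)$ nor any other truthful claim errs there.
\item Against a profile (I) with $k-1$ claims and all bids below $w$, the message $\yield(w)$ is worse than every truthful claim.
\end{itemize}
This determines $A_i(w)$ and proves (B1).
In any possible profile, therefore, all bids are true valuations and nobody uses level~$2$.
In particular, the bid $w$ makes $i$ a leader if and only if she is high.

\emph{In the second round, a high agent keeps exactly her truthful claims.}
She is a leader, so her decision is never reversed.
With $(*)$, this shows that every truthful claim is a best response against every possible profile.
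If the other high agents claim and the low agents yield, such a claim gives $w>0$,
whereas $\yield(w)$ gives a negative payoff and an offer gives~$0$.
Hence the claims survive and dominate the other truthful messages.

\emph{In the second round, a low agent keeps only $\yield(w)$.}
She is not a leader, and $\yield(w)$ never errs against (II$_p$).
With $(*)$, this shows that it is a best response against every possible profile.
For each $p$, some profile (II$_p$) is possible, since any other agent $j$ may send $\offer(1,v_j,i,p)$ while the rest yield.
Against these profiles, $\claim(w,q)$ errs when $p=q$, and an offer errs when $p<w$.
Hence $\yield(w)$ survives and dominates the other truthful messages.

Thus (B2) holds. In equilibrium the $k$ high agents claim, the low agents yield, and all bids are true.
The claimants are the only pivotal agents, and all are ranked above the payer. The outcome is $f(v)$.
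The argument has used neither $V$ nor $\delta$, and it applies to any set of profiles as in the statement.
\end{proof}

\begin{prop}\label{stable}
Consider an equilibrium of $\MW$ at $v\in Q$.
If $n=k+1$, then no coalition has a positive gain.
For any $n$ and $k$, no pair gains more than~$V$.
\end{prop}

\begin{proof}
Let $C$ be a coalition with $h$ high members, and let $R\ge0$ be the sum of their valuations.
Then $R$ is the total equilibrium payoff of $C$.
Outside $C$, high agents claim and low agents yield, all with true bids.
If neither rule applies after the deviation, $C$ gets~$0$. There are three other cases.

(i)~Rule~2 applies. The agent making the offer belongs to $C$.
The total payoff of $C$ is $0$ unless another member $j$ buys an object, in which case it is less than $v_j\le V$.
If $n=k+1$, one of these two members is high, and so $v_j\le R$.

(ii)~Rule~1 applies and the payer belongs to $C$. The net payment to $C$ is at most zero.
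Objects are allocated only if there are $k$ claims, in which case exactly $h$ members of $C$ claim.
So $C$ gets at most $h$ objects, worth at most $R$.

(iii)~Rule~1 applies and the payer is outside $C$. She is low, and her bid $\beta$ is her valuation.
Each $i\in C$ gets at most $\max\{v_i,\beta\}$, which is $v_i$ if $i$ is high and at most $V$ if $i$ is low.
If $n=k+1$, then $C$ has no low member, so its gain is not positive.
In general, a pair with a high member gains at most~$V$.
A pair of low agents gets nothing, since $k$ outsiders claim and neither member is pivotal.
\end{proof}

\bigskip

I turn to the mechanism $\MS$, whose second round is strict. Put $M=V-\delta$, so that every low valuation is less than~$M$.
The messages are $\claim(b)$ for $b\in(0,V]$ and $\yield(b)$ for $b\in(0,M]$.
Let $p_i$ be the $k$th highest bid among the agents other than~$i$.
Agent $i$ \emph{faces a vacancy} if exactly $k-1$ others claim and no other agent sends $\yield(M)$.
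Her outcome is given by Table~\ref{rules}.
In addition, if exactly $k-2$ others claim, she pays a fine of $nV$, whatever her own message.

\begin{table}[ht]
\begin{center}
\begin{tabular}{llll}
 & & $i$ is a leader & $i$ is not a leader \\ \hline
Vacancy & claim & object, free & object, free \\
 & yield & object, pays $\delta$ & receives $p_i-\delta$ \\ \hline
No vacancy & claim & object, pays $p_i+\delta$ & pays $\delta$ \\
 & yield & nothing & nothing
\end{tabular}
\end{center}
\caption{Agent $i$'s outcome in $\MS$, apart from the fine.}
\label{rules}
\end{table}

If some claimant faces a vacancy, then there are exactly $k$ claims and only claimants get objects.
Otherwise only leaders get objects. So the outcome is feasible.

\begin{prop}\label{strict}
The mechanism $\MS$ is a strict two-round solution.
It is subsidy-free if $k\ge2$. If $k=1$, its subsidy is at most
$\max\{0,\,(n-1)V-(2n-1)\delta\}$.
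\end{prop}

\begin{proof}
Fix an agent $i$ with valuation $w$.
Her message does not affect $p_i$, her fine, or whether she faces a vacancy. We omit the fine from her payoffs.
Call $\claim(w)$ and $\yield(\min\{w,M\})$ her \emph{sincere} messages.

\emph{The first round removes all messages that are not sincere.}
The sincere claim gives $w$ if there is a vacancy and $\max\{w-p_i,0\}-\delta$ if there is not.
No claim gives more.
A claim with bid $b\ne w$ gives less when all the others claim with a common bid strictly between $b$ and~$w$.

If there is a vacancy, one of the $k$ highest other bids belongs to a yielder, and so $p_i<M$.
Hence the sincere yield gives $\max\{w,p_i\}-\delta$ if there is a vacancy and $0$ if there is not.
No yield gives more.
A yield with bid $b\ne\min\{w,M\}$ gives less when $k-1$ others claim and the rest yield,
all with a common bid strictly between $b$ and $\min\{w,M\}$.

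So every other message is weakly dominated by one of the two sincere ones. By transitivity, (B1) follows.

\emph{After the second round, a high agent has only her sincere claim, and a low agent has only her sincere yield.}
Take $v\in Q$ with $v_i=w$, and let the others send any sincere messages.
Low agents then bid their valuations.
A high agent $j$ bids at least $\min\{v_j,M\}$, which exceeds every low valuation.

If $i$ is high, then $p_i$ is the highest low valuation, so $w>p_i+\delta$.
With a vacancy, claiming gives $w$ and yielding gives $w-\delta$.
Without one, claiming gives $w-p_i-\delta>0$ and yielding gives~$0$.

If $i$ is low, then $p_i$ is the lowest bid of a high agent, so $p_i>w$.
Without a vacancy, yielding gives $0$ and claiming gives $-\delta$.
With a vacancy, no other agent sends $\yield(M)$, so all the other bids are true valuations and $p_i>w+\delta$.
Then yielding gives $p_i-\delta$, which exceeds the payoff $w$ from claiming.

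In each case the stated message is strictly better than the other sincere message against all these profiles,
which include all possible profiles.
It therefore survives the first round and is the only survivor of the second. This gives (B2).
In equilibrium each high agent claims and faces a vacancy, each low agent yields and faces none, and nobody is fined.
This gives~(E).

Finally, money is paid out only to yielders who face a vacancy, and hence only when there are exactly $k-1$ claims.
Each such yielder receives less than $V$.
If $k\ge 2$, there is then a claimant, and her fine of $nV$ covers these payments.
If $k=1$, everyone yields.
When some bid equals $M$, only an agent who alone bids $M$ can face a vacancy, and she pays~$\delta$.
When all bids are below $M$, the leader pays $\delta$ and each other agent receives less than $M-\delta$.
The total is then less than $(n-1)(V-2\delta)-\delta$.
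\end{proof}

\section{The Lower Bounds}

Fix a two-round solution, with arbitrary message sets.
Let $0<t<V-\delta$. Say that a profile $s_{-i}$ is \emph{open above $t$} if there is a number $z$ with $t+\delta<z<V-\delta$ such that
\begin{itemize}
\item $k-1$ agents $j$ send messages in $S_j^H(V)$,
\item one agent $j$ sends a message in $S_j^L(z)$, and
\item each of the remaining $n-k-1$ agents $j$ sends a message in $S_j^L(z_j)$ for some $z_j<z-\delta$.
\end{itemize}
From the viewpoint of agent $i$ of type $(t,L)$, this is the event that a high agent with valuation $z$ behaves as if she were low.
The first lemma says that $i$ must be compensated in this event.

\begin{lemma}\label{compensation}
In any two-round solution, for each $i$ and each $t\in(0,V-\delta)$ there is a message $m_i^t\in S_i^L(t)$ such that
$\pi_i(m_i^t,s_{-i};t)\ge t$ for every $s_{-i}$ open above~$t$.
\end{lemma}

\begin{proof}
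Choose $c\in S_i^H(V)$.
By (B1), some $a\in A_i(t)$ is at least as good as $c$ at valuation $t$ against every profile.
By (B2), some $m_i^t\in S_i^L(t)$ is at least as good as $a$ at valuation $t$ against every profile possible for $(t,L)$.

Let $s_{-i}$ be open above $t$, and let $v_{-i}$ list the valuations $V$, $z$, and $z_j$ in the definition.
The profile $(V,v_{-i})$ belongs to $Q$, its high agents being those with valuation~$V$.
So $(c,s_{-i})$ is an equilibrium at $(V,v_{-i})$, and by (E) it gives $i$ an object for free.
The profile $(t,v_{-i})$ also belongs to $Q$: now the agent with valuation $z$ is high and $i$ is low.
Since $s_j\in A_j(v_j)$ for every $j\ne i$, the profile $s_{-i}$ is possible for $(t,L)$. Therefore
\[
\pi_i(m_i^t,s_{-i};t)\ge\pi_i(a,s_{-i};t)\ge\pi_i(c,s_{-i};t)=t. \qedhere
\]
\end{proof}

If the second round is strict, the compensation is also available to low types with higher valuations,
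even those for whom the event is not possible.

\begin{lemma}\label{transfer}
In any strict two-round solution, for each $i$ and all $0<t\le w<V-\delta$ there is a message $m_i^{t,w}\in S_i^L(w)$ such that
$\pi_i(m_i^{t,w},s_{-i};w)\ge t$ for every $s_{-i}$ open above~$t$.
\end{lemma}

\begin{proof}
By (B1), some $m\in A_i(w)$ is at least as good as $m_i^t$ at valuation $w$ against every profile.
For $s_{-i}$ open above $t$,
\[
\pi_i(m,s_{-i};w)\ge\pi_i(m_i^t,s_{-i};w)\ge\pi_i(m_i^t,s_{-i};t)\ge t.
\]
It suffices to show that $m\in S_i^L(w)$.

Let $e_{-i}$ be a profile in which $k$ agents $j$ send messages in $S_j^H(V)$ and the rest send messages in $S_j^L(t)$.
Whether $i$'s valuation is $t$ or $w$, the corresponding profile of valuations belongs to $Q$, agent $i$ is low,
and $e_{-i}$ is part of an equilibrium.
By (E), the message $m_i^t$ and all members of $S_i^L(w)$ give $i$ the outcome $(x_i,y_i)=(0,0)$ against $e_{-i}$.
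In particular,
\[
\pi_i(m,e_{-i};w)\ge\pi_i(m_i^t,e_{-i};w)=0 .
\]
Since $e_{-i}$ is possible for $(w,L)$, no member of $S_i^L(w)$ strictly dominates~$m$.
By (B2), the type $(w,L)$ does not remove~$m$.
\end{proof}

\begin{prop}\label{bribes}
Let $0\le\gamma<V-4\delta$. Consider a two-round solution, and suppose that \textup{(a)}~$n\ge k+2$, or \textup{(b)}~the solution is strict.
Then there is $v\in Q$ such that, at every equilibrium at $v$, some pair consisting of a high and a low agent can gain more than~$\gamma$.
In case \textup{(b)}, they can do so with messages that survive the first round at their true valuations.
\end{prop}

\begin{proof}
Choose $d>\delta$ with $V-4d>\gamma$.

(a)~Put $t=V-2d$, and let
\[
v_1=\dots=v_k=V,\qquad v_{k+1}=V-d,\qquad v_{k+2}=\dots=v_n=t .
\]
Take any equilibrium at $v$, and let agents $k$ and $k+2$ switch to $m_k^t$ and $m_{k+2}^t$.
Each of them then faces $k-1$ messages of type $(V,H)$, one of type $(V-d,L)$, and otherwise only messages of type $(t,L)$.
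So each faces a profile open above $t$, with $z=V-d$.
By Lemma~\ref{compensation}, each gets at least $t$ at valuation $t$, and agent $k$ gets no less at her true valuation~$V$.
Their equilibrium payoffs sum to $V$. Their gain is at least $2t-V=V-4d$.

(b)~Put $w=V-d$, $r=V-2d$, and $t=V-3d$. Let
\[
v_j=V \ \ (j<k),\qquad v_k=w,\qquad v_{k+1}=r,\qquad v_j=t \ \ (j>k+1).
\]
Take any equilibrium at $v$.
Let agent $k$ switch to $m_k^{t,w}\in S_k^L(w)\subseteq A_k(w)$,
and let agent $k+1$ switch to $m_{k+1}^r\in S_{k+1}^L(r)\subseteq A_{k+1}(r)$.
Agent $k+1$ faces a profile open above $r$, with $z=w$, and gets at least $r$ by Lemma~\ref{compensation}.
Agent $k$ faces a profile open above $t$, with $z=r$, and gets at least $t$ by Lemma~\ref{transfer}.
Their equilibrium payoffs sum to $w$. Their gain is at least $r+t-w=V-4d$.
\end{proof}

By Proposition~\ref{stable}, the bound in case~(a) is within $4\delta$ of the best possible.

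\begin{prop}\label{subsidy}
Let $k=1$. Every strict two-round solution has a subsidy of at least $(n-1)V-(3n-2)\delta$, which is positive if $V>4\delta$.
If $n=2$, the least subsidy of a strict two-round solution is exactly $\max\{0,V-3\delta\}$.
\end{prop}

\begin{proof}
For $n=2$, Proposition~\ref{strict} provides a solution with subsidy at most $\max\{0,V-3\delta\}$.
So only the lower bounds need proof, and these are trivial if $V\le3\delta$.
Suppose that $V>3\delta$. Choose $d\in(\delta,V/3)$, and put $w=V-d$, $r=V-2d$, and $t=V-3d$.

Consider the profile $s=(m_1^{t,w},m_2^r,m_3^t,\dots,m_n^t)$.
Agent~$1$ faces a profile open above $t$, with $z=r$.
Agent~$2$ faces one open above $r$, and each agent $j\ge3$ faces one open above $t$, in both cases with $z=w$.
By the two lemmas, the payoffs at the valuations $(w,r,t,\dots,t)$ sum to at least $r+(n-1)t$.
The single object contributes at most $w$ to this sum. Hence
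\[
\sum_i y_i(s)\ge r+(n-1)t-w=(n-1)V-(3n-2)d .
\]

If $n=2$, consider instead $s=(m_1^{r,w},m_2^{r,w})$.
Each agent faces a profile open above $r$, with $z=w$.
By Lemma~\ref{transfer}, $w\,x_i(s)+y_i(s)\ge r$ for $i=1,2$.
Adding these inequalities gives $y_1(s)+y_2(s)\ge 2r-w=V-3d$.

Letting $d$ decrease to $\delta$ gives both bounds.
If $V>4\delta$, the first bound exceeds $(n-2)\delta\ge0$.
\end{proof}

\begin{remark}\label{one}
If $V>2\delta$, no mechanism satisfying (B1) solves the problem in a single round.
This is an instance of the argument in \citet{jackson92}.
Suppose that every profile in $\prod_j A_j(v_j)$ has the outcome $f(v)$, for each $v\in Q$.
Choose $d\in(\delta,V/2)$. Let $k-1$ agents have valuation $V$, let one have $V-d$, and let the rest, including $i$, have $t=V-2d$.
Fix $s_j\in A_j(v_j)$ for $j\ne i$.
Since $(V,v_{-i})\in Q$, a message in $A_i(V)$ gives $i$ an object for free against $s_{-i}$.
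By (B1), some message in $A_i(t)$ gives her at least $t>0$, although she is low at~$v$. This is a contradiction.
\end{remark}

\section{Discussion}

With nonnegative bids, the mechanism of \citet[Propositions 1 and~3]{mihara12} is subsidy-free and pairwise stable,
and it implements $f$ in one weak and two strict rounds.
Together with Theorem~\ref{main} and Remark~\ref{one}, this determines how many rounds a bounded, pairwise stable solution needs when $V>4\delta$.
Under iterated weak dominance, the minimum is two if $n=k+1$ and three otherwise.
If all rounds after the first must be strict, the minimum is always three.

Mihara traces the vulnerability of Olszewski's mechanism to its subsidy.
With more agents, the two defects come apart.
For $k\ge2$ the mechanism $\MS$ is subsidy-free, and yet Proposition~\ref{bribes} applies to it.
The compensation required by Lemma~\ref{compensation} can be charged to a bystander instead of the planner,
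but a colluding pair profits from it all the same.

Olszewski's second round is weak, so Proposition~\ref{bribes}(b) does not literally cover his mechanism.
However, strictness was used only in Lemma~\ref{transfer}, to show that a surviving message of type $(t,L)$ can be improved,
at valuation $w$, to a surviving message of type $(w,L)$.
In his mechanism this holds anyway: the agent continues to say ``hers'' and corrects her bid.
The bounds for strict solutions thus apply to every two-round solution with this feature, however its auction is designed.
The mechanism $\MW$ escapes them because it eliminates a yield with a false bid by means of a claim.

The mechanism $\MW$ is meant as a proof of possibility.
A false claim costs a low agent nothing against the equilibrium messages, and she is deterred only by offers that are never made.
Theorem~\ref{main}(iv) shows that, for $V>4\delta$, a pairwise stable two-round solution cannot avoid relying on weak dominance in its second round.
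Both of my mechanisms may impose large payments off the equilibrium path.
Like Mihara, I remove all dominated messages in each round, and I make no claim about other orders of elimination.

Two quantitative questions remain.
For $k=1$ and $n\ge3$, Propositions \ref{strict} and~\ref{subsidy} determine the least subsidy of a strict two-round solution only up to $(n-1)\delta$.
And I have not completed the classification for $V\le4\delta$, where the known gap is at least a quarter of the range of valuations.

\end{document}
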